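# Three matrices cannot be sketched with positive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program (SDP) is sketched by applying a positive map with small output dimension to its matrices. Bluhm and Stilck França showed that preserving the Hilbert–Schmidt products of $D+1$ matrices of size $D$, with error proportional to their Schatten 2-norms, requires output dimension $\Omega(D)$. They asked whether fewer matrices can be compressed further. We find the exact threshold. Two matrices can always be compressed to dimension $2$. For every $\gamma>0$, there are three matrices that require dimension $(1-\gamma)D$ at an accuracy independent of $D$. The map may depend on the matrices, and it need not be completely positive, unital or trace preserving. We also construct a bounded number of matrices that rule out every constant distortion, in every Schatten $p$-norm with $p<\infty$. As applications, we obtain incompressible SDPs with one constraint besides the trace, and incompressible pairs of quantum states. In contrast, Haar random examples can be compressed to constant dimension.

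**Keywords:** semidefinite programming; sketching; positive maps; quantum compression.

**MSC Subjects:** *Main:* 90C22 *Secondary:* 15B48, 46B28, 81P45

## 1 Introduction

The cost of solving an SDP is governed by the size of its matrices, and several methods try to reduce this size before a solver is called. Sketching conjugates the data with a random matrix [BS19, GPST24]. Symmetry reduction and its Jordan algebraic generalization project the data onto a subalgebra [PP20]. Both use positive linear maps, because these carry a semidefinite constraint to a semidefinite constraint.

For commuting data, positive maps work very well. Weighted sampling of coordinates approximately preserves the Euclidean geometry of $m$ vectors using $O(m/\epsilon^2)$ coordinates [BSS12]. Bounds independent of the original dimension also hold for the other $\ell_p$-norms [BLM89].

For general matrices, the guarantees of Bluhm and Stilck França [BS19] involve Schatten 1-norms, which is the main restriction on their method. They showed that the natural Schatten 2-norm guarantee for $D+1$ matrices of size $D$ forces dimension $\Omega(D)$, and they left the case of a sublinear number of matrices open. Their example is diagonal, so it does not exclude a noncommutative version of the sampling theorems. Neither does the bound of Harrow, Montanaro and Short [HMS11], which concerns quantum channels acting on a whole unitary orbit.

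In this work, we show that no such version exists. Two matrices can always be sketched in dimension $2$ (Proposition 4.1), but three may require dimension $(1-\gamma)D$ (Theorem 4.4). This holds for all positive maps, including those chosen with knowledge of the data. If the output is block diagonal with arbitrarily many blocks, then a single block must be that large.

The accuracy in this theorem is a small constant. With a larger but still bounded number of matrices, we obtain a sharp inequality that covers every constant distortion (Theorem 3.7). On these matrices, no positive map retains substantially more Hilbert–Schmidt norm, relative to the identity, than the passage to a random principal submatrix.

We give two applications. The first is an SDP with a trace constraint and one further constraint that has no approximate linear reduction to a substantially smaller SDP (Theorem 5.2). Bluhm, Rauber and Wolf [BRW18] proved exact incompressibility for two generic observables. They obtained stability by a compactness argument, with a tolerance depending on the observables. Our tolerance is uniform in the dimension.

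The second application concerns quantum states. Wolff, Christandl, Durhuus, Hirche and Winter [WCD+26] recently showed that auxiliary quantum systems cannot in general be approximately compressed to bounded dimension. Song and Zong [SZ26] found binary sources that lose a constant amount of mutual information under every channel of bounded total output dimension. Theorem 5.3 gives such a loss for all trace preserving positive maps, with unlimited classical storage, and up to dimension $(1-\gamma)D$.

The usual tools for certifying a large dimension with few matrices are quantum expanders [AHL+14], for which Haar random matrices are the standard example [Has07]. These examples fail here, since positive maps compress them to constant dimension (Theorem 6.1). We use the group $\mathrm{SL}_3$ instead. The comparison of averages over its root subgroups is due to Oppenheim [Opp23]; see also [dLdS23]. De Laat [dL26] combined it with quadratic exponential sums on abelian cosets to show that $C^*_r(\mathrm{SL}_3(\mathbb Z))$ lacks the approximation property. Our Lemmas 3.2–3.4 adapt his argument to positive maps and to $\mathbb F_2[t]$. The further ingredients are a sharp dimension bound at the end of the chain of averages, and a rigidity argument that encodes the whole family in three matrices.

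Section 2 fixes the notation. Section 3 proves the sharp inequality, and Section 4 treats two and three matrices. Section 5 contains the applications. Section 6 describes cases in which compression is possible.

## 2 Preliminaries

We write $\mathcal M_D^{\rm sym}$ for the real symmetric $D\times D$ matrices, $\mathbb 1$ for the identity and $\|\cdot\|_p$ for the Schatten $p$-norm. Negative powers of a positive semidefinite matrix are taken on its support. For a real square matrix $U$, put
$$\widehat U=\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.$$
If $U$ is orthogonal, then $\widehat U^2=\mathbb 1$. Since $\mathrm{Tr}(XY)\ge0$ for $X,Y\geq0$, we have
$$-P\le T\le P\quad\Longrightarrow\quad \|T\|_2\le\|P\|_2. \tag{1}$$

**Definition 2.1 (Width).** A linear map $\Phi$ on $\mathcal M_D^{\rm sym}$ is *positive* if it sends positive semidefinite matrices to positive semidefinite matrices. It has *width $d$* if its values are block diagonal for a fixed decomposition into finitely many blocks, each of size at most $d$.

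In particular, a map into $d\times d$ matrices has width $d$. The blocks may be real symmetric or complex Hermitian. A positive map on complex matrices can be restricted to $\mathcal M_D^{\rm sym}$, so our lower bounds also cover the complex case.

**Definition 2.2 (Sketch).** A positive map $\Phi$ is an *$\epsilon$-sketch* of $Y_1,\dots,Y_m\in\mathcal M_D^{\rm sym}$ if, for all $i,j$,
$$|\mathrm{Tr}(\Phi(Y_i)\Phi(Y_j))-\mathrm{Tr}(Y_iY_j)|\le\epsilon\|Y_i\|_2\|Y_j\|_2 .$$

This is the condition of [BS19, Theorem 3.2]. A lower bound for such maps also applies to random maps that succeed with nonzero probability. For the applications, we need to allow different maps in the two arguments.

**Definition 2.3 (Form).** A *form of width $d$* is a bilinear form $\omega(X,Y)=\mathrm{Tr}(\Phi(X)\Psi(Y))$, where $\Phi$ and $\Psi$ are positive maps of width $d$ with the same block decomposition.

Every such form satisfies $\omega(X,Y)\ge0$ for $X,Y\geq0$.

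We call a random orthogonal $M\times M$ matrix $U$ *isotropic* if
$$\mathbb E\,U_{ab}U_{a'b'}=\delta_{aa'}\delta_{bb'}/M.$$
Tensor products of independent isotropic matrices are isotropic. For each $r$, we fix a list $\mathcal W_r$ of at most $2r^2$ orthogonal $r\times r$ matrices whose uniform distribution is isotropic. To obtain one, take the products $\mathrm{diag}(\sigma)\Pi$. Here $\Pi$ is a cyclic shift, and $\sigma$ consists of the first $r$ entries of a row of a Hadamard matrix of order between $r$ and $2r$.

## 3 Sketching a bounded number of matrices

We first show that an isotropic family is incompressible.

**Lemma 3.1.** *Let $U$ be isotropic of size $M$, and let $\Phi$ be a positive map of width $d$ on $\mathcal M_{2M}^{\rm sym}$. Then*
$$\mathbb E\|\Phi(\widehat U)\|_2^2\le\frac{d+1}{2M}\|\Phi(\mathbb 1)\|_2^2 .$$

*Proof.* Both sides are additive over blocks, so we may assume there is one block. Let $e_a$ and $f_b$ be the standard bases of the two copies of $\mathbb R^M$. Put
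$$A_a=\Phi(e_ae_a^T),\qquad B_b=\Phi(f_bf_b^T),\qquad T_{ab}=\Phi(e_af_b^T+f_be_a^T).$$
By isotropy, the expectation equals $M^{-1}\sum_{a,b}\|T_{ab}\|_2^2$.

For $s>0$, positivity gives $sA_a+s^{-1}B_b\pm T_{ab}\ge0$. Applying (1) and optimizing over $s$, we get
$$\|T_{ab}\|_2^2\le2\|A_a\|_2\|B_b\|_2+2\,\mathrm{Tr}(A_aB_b)\le 2\,\mathrm{Tr}A_a\,\mathrm{Tr}B_b+2\,\mathrm{Tr}(A_aB_b).$$
Let $A=\sum_aA_a$, $B=\sum_bB_b$ and $P=A+B=\Phi(\mathbb 1)$. Then
$$\sum_{a,b}\|T_{ab}\|_2^2\le2\,\mathrm{Tr}A\,\mathrm{Tr}B+2\,\mathrm{Tr}(AB)\le\tfrac12(\mathrm{Tr}P)^2+\tfrac12\|P\|_2^2\le\tfrac{d+1}2\|P\|_2^2.\qquad\square$$

An isotropic family has at least $M^2$ members. We will replace it by a family of bounded size on which every positive map has almost the same average. The next lemma is our tool for comparing averages. It is the counterpart for positive maps of [dL26, Lemma 3.2].

**Lemma 3.2.** *Let $\sigma$ be an orthogonal representation of a finite abelian group $H$ on $\mathbb R^M$, and let $A,B$ be orthogonal. Put $Y(h)=\widehat{A\sigma(h)B}$. For every positive map $\Phi$ and every $\mu:H\to\mathbb R$,*
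$$\Big|\sum_h\mu(h)\|\Phi(Y(h))\|_2^2\Big|\le4\|\Phi(\mathbb 1)\|_2^2\,\max_\chi\Big|\sum_h\mu(h)\chi(h)\Big|,$$
*where $\chi$ ranges over the characters of $H$.*

*Proof.* Choose an orthonormal basis $v_j$ of $\mathbb C^M$ with $\sigma(h)v_j=\chi_j(h)v_j$. For $\theta\in\{\pm1,\pm i\}$, let
$$w_{j\theta}=(\theta Av_j,\,B^Tv_j),\qquad P_{j\theta}=\tfrac14\mathrm{Re}(w_{j\theta}w_{j\theta}^*),$$
with the real part taken entrywise. These matrices are positive semidefinite. Since $\sum_\theta\theta=\sum_\theta\theta^2=0$, we have
$$\sum_{j,\theta}P_{j\theta}=\mathbb 1,\qquad Y(h)=\sum_{j,\theta}\big(\chi_j(h)\bar\theta+\overline{\chi_j(h)}\theta\big)P_{j\theta}.$$
Expand $\|\Phi(Y(h))\|_2^2$ using the second identity. The weights $\mathrm{Tr}(\Phi(P_{j\theta})\Phi(P_{j'\theta'}))$ are nonnegative and sum to $\|\Phi(\mathbb 1)\|_2^2$. Each weight multiplies a sum of four characters with coefficients of modulus one. $\square$

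We now construct the family. Let $\Gamma=\mathrm{SL}_3(\mathbb F_2[t])$, and let $V_a$ be the space of polynomials of degree less than $a$. For $i\ne j$, let $x_{ij}(p)$ be the elementary matrix with entry $p$ in position $(i,j)$. Let $X_{ij}^a$ be the uniform distribution on $x_{ij}(V_a)$. Products of measures denote convolutions. Define
$$\nu_n=X_{12}^{n}X_{13}^{2n}X_{23}^{n}X_{21}^{n}X_{31}^{2n}X_{32}^{n}.$$

Let $Q=2^\ell$. Reduction modulo an irreducible polynomial of degree $\ell$ maps $\Gamma$ to $G=\mathrm{SL}_3(\mathbb F_Q)$. Let $\pi$ be the representation of $G$ on the real functions with sum zero on the projective plane over $\mathbb F_Q$. Its dimension is
$$N=Q^2+Q.$$
The action on the plane is 2-transitive, so $\pi$ is absolutely irreducible. By Schur orthogonality, $\pi(g)$ is isotropic for uniform $g\in G$. We also regard $\pi$ as a representation of $\Gamma$.

The measure $\nu_n\nu_n$ is the uniform distribution on a list of $k=2^{16n}$ products. We denote their images under $\pi$ by $U_1,\dots,U_k$. The number $k$ does not depend on $Q$.

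For the next two lemmas, fix $r$ and a positive map $\Phi$ on $\mathcal M^{\rm sym}_{2rN}$ with $\|\Phi(\mathbb 1)\|_2=1$. For $g\in\Gamma$ and finitely supported $\mu:\Gamma\to\mathbb R$, put
$$f(g)=\mathop{\mathbb E}_{W\in\mathcal W_r}\big\|\Phi\big(\widehat{W\otimes\pi(g)}\big)\big\|_2^2,\qquad \|\mu\|_f=\sup_{g_1,g_2\in\Gamma}\Big|\sum_g\mu(g)f(g_1gg_2)\Big|.$$
By (1), $0\le f\le1$. Convolution with a probability measure, on either side, does not increase the seminorm $\|\cdot\|_f$.

We call $(\alpha,\zeta,\beta)$ a *Heisenberg triple* if $\{\alpha,\beta\}=\{ij,jl\}$ and $\zeta=il$ for distinct $i,j,l$. In that case $x_\zeta$ commutes with $x_\alpha$ and $x_\beta$, and
$$x_\alpha(p)x_\beta(q)=x_\beta(q)x_\alpha(p)x_\zeta(pq).$$
Consequently,
$$X_\alpha^aX_\zeta^cX_\beta^b=X_\beta^bX_\zeta^cX_\alpha^a\qquad\text{if }c\ge a+b. \tag{2}$$

**Lemma 3.3.** *Let $(\alpha,\zeta,\beta)$ be a Heisenberg triple. If $a,b\ge n$ and $n\le c<a+b-n$, then*
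$$\|X_\alpha^a(X_\zeta^c-X_\zeta^{c+1})X_\beta^b\|_f\le4\cdot2^{-n/2}.$$

*Proof.* Put $e=c-n+1$. Write $e=i+j$ with $0\le i\le a-n$ and $0\le j\le b-n$. For $s\in V_n$, let $h(s)=x_\alpha(t^is)x_\beta(t^js)$. Then
$$h(s)h(s')=h(s+s')\,x_\zeta(t^ess'). \tag{3}$$
The right side is symmetric in $s$ and $s'$. Hence the $h(s)$ and $x_\zeta(V_{c+n})$ generate a finite abelian group $H$.

Let $\kappa$ be the law of $h(s)$ for uniform $s$, and put $\mu=\kappa(X_\zeta^c-X_\zeta^{c+1})$. Since $t^is\in V_a$ and $t^js\in V_b$, the measure in the statement equals $X_\alpha^a\mu X_\beta^b$. By Lemma 3.2, it suffices to show that $|\sum_h\mu(h)\chi(h)|\le2^{-n/2}$ for each character $\chi$ of $H$.

Put $\psi=\chi\circ x_\zeta$. The sum vanishes unless $\psi$ is trivial on $V_c$ and $\psi(t^c)=-1$. In that case it equals $\mathbb E_s\chi(h(s))$, and (3) gives
$$|\mathbb E_s\chi(h(s))|^2=\mathbb E_{s,s'}\,\chi(h(s+s'))\overline{\chi(h(s))}=\mathbb E_{s'}\Big[\chi(h(s'))\,\mathbb E_s\psi(t^ess')\Big].$$
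For $s'\neq0$, the additive character $s\mapsto\psi(t^ess')$ takes the value $-1$ at $s=t^{n-1-\deg s'}$, so its mean is zero. Only $s'=0$ contributes, and the right side equals $2^{-n}$. $\square$

**Lemma 3.4.** *For every $n\ge 1$, we have $\|\nu_n-\nu_{2n}\|_f\le64\,n\,2^{-n/2}$.*

*Proof.* Consider products of six factors in one of the orders
$$\mathrm I=(12,13,23,21,31,32),\qquad \mathrm{II}=(23,13,12,32,31,21).$$
In both orders, any three consecutive indices form a Heisenberg triple. We record the superscripts in units of $n$. By Lemma 3.3, an inner entry with neighbours $a,b\geq1$ can be moved within $[1,a+b-1]$, at a cost of $4n2^{-n/2}$ per unit.

In order I, we follow the path
$$\begin{aligned}(1,2,1,1,2,1)&\to(1,2,2,1,2,1)\to(1,2,2,3,2,1)\to(1,2,4,3,2,1)\\&\to(1,2,4,4,2,1)\to(1,4,4,4,4,1)\to(1,4,2,2,4,1).\end{aligned}$$
Where two entries change, we change the left one first. Applying (2) to both halves turns the last product into $(2,4,1,1,4,2)$ in order II. We move this to $(2,4,2,2,4,2)$, which equals $\nu_{2n}$ by (2). The entries have moved by $16$ units in total. $\square$

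**Lemma 3.5.** *If $n\ge\ell$, the image of $\nu_n\nu_n$ in $G$ has total variation distance at most $4/Q$ from the uniform distribution.*

*Proof.* Let $G^+$ and $G^-$ be the upper and lower unitriangular subgroups. The image is the law of $u'gl'$, where $u'\in G^+$ and $l'\in G^-$ are uniform and
$$g=\begin{pmatrix}1&0&0\\a&1&0\\b&c&1\end{pmatrix}\begin{pmatrix}1&x&y\\0&1&z\\0&0&1\end{pmatrix}.$$
The six parameters are uniform, and all choices are independent. The lower right minors of $g$ of sizes one and two are
$$\Delta_1=1+by+cz,\qquad\Delta_2=1+x\big(a+z(ac-b)\big)-y(ac-b).$$
With probability at least $(1-1/Q)^2$, both $b$ and $a+z(ac-b)$ are nonzero. In that case $(x,y)\mapsto(\Delta_1,\Delta_2)$ is a bijection of $\mathbb F_Q^2$.

By Gaussian elimination, each pair of nonzero minors specifies one double coset $G^+gG^-$, which has $Q^6$ elements. Thus each of $Q^6(Q-1)^2$ elements has probability at least $(1-1/Q)^2Q^{-8}$. As $|G|\le Q^8$, our law and the uniform law share mass at least $(1-1/Q)^4$. $\square$

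From now on, we write $\eta_n=256\,n\,2^{-n/2}$.

**Proposition 3.6.** *Let $n\ge4$ and $r\ge1$. Let $Y=\widehat{W\otimes U_i}$, with $W\in\mathcal W_r$ and $1\le i\le k$ uniform and independent. Every form $\omega$ of width $d$ on $\mathcal M^{\rm sym}_{2rN}$ satisfies*
$$\mathbb E\,\omega(Y,Y)\le\Big(\frac{d+1}{2rN}+\eta_n+\frac4Q\Big)\,\omega(\mathbb 1,\mathbb 1).$$

*Proof.* Suppose first that $\Phi=\Psi$. We may normalize so that $\|\Phi(\mathbb 1)\|_2=1$. Apply Lemma 3.4 to both factors of $\nu_n\nu_n$, and iterate. For every $n'=2^jn$, this gives
$$\|\nu_n\nu_n-\nu_{n'}\nu_{n'}\|_f\le\sum_{i\ge0}128\,(2^in)\,2^{-2^in/2}\le\eta_n .$$
Take $n'\ge\ell$. By Lemma 3.5, the mean of $f$ under $\nu_n\nu_n$ is within $\eta_n+4/Q$ of its mean over $G$. The latter is at most $(d+1)/(2rN)$ by Lemma 3.1.

In general, add a small multiple of $X\mapsto\mathrm{Tr}(X)\mathbb 1$ to both maps. By continuity, we may thus assume that $\Phi(\mathbb 1)$ and $\Psi(\mathbb 1)$ are invertible. Let $L>0$ be the block diagonal solution of $L\Phi(\mathbb 1)L=\Psi(\mathbb 1)$. Replace the maps by $L^{1/2}\Phi(\cdot)L^{1/2}$ and $L^{-1/2}\Psi(\cdot)L^{-1/2}$. This leaves $\omega$ unchanged and makes the two maps agree at $\mathbb 1$. The claim now follows from the first case and
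$$2\,\omega(Y,Y)\le\|\Phi(Y)\|_2^2+\|\Psi(Y)\|_2^2.\qquad\square$$

**Theorem 3.7.** *Let $0<\eta<1$, and let $D$ be sufficiently large in terms of $\eta$. There are $m=O(\eta^{-50})$ matrices $Y_1,\dots,Y_m\in\mathcal M_D^{\rm sym}$, with eigenvalues in $\{-1,0,1\}$ and rank at least $(1-\eta)D$, that have the following property. For every positive map $\Phi$ of width $d$, every $1\le p<\infty$ and $q=\max\{p,2\}$,*
$$\frac1m\sum_{i=1}^m\|\Phi(Y_i)\|_p^q\le\Big(\frac{d+1}D+\eta\Big)\|\Phi(\mathbb 1)\|_p^q. \tag{4}$$
*In particular, for $0<\epsilon<1$, every $\epsilon$-sketch of $\mathbb 1,Y_1,\dots,Y_m$ of width $d$ satisfies*
$$d+1\ge\Big(\frac{1-\epsilon}{1+\epsilon}-2\eta\Big)D .$$

*Proof.* Let $n\ge4$ be minimal with $\eta_n\le\eta/4$. Then $k=O(\eta^{-48})$. Let $Q$ be the largest power of two with $N\le\eta D/8$. For large $D$, we have $4/Q\le\eta/4$. Put $r=\lfloor D/(2N)\rfloor$, so that $r\le16/\eta$ and $2rN\ge(1-\eta/4)D$. Let the $Y_i$ be the matrices $\widehat{W\otimes U_j}$, padded with zeros to size $D$.

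Consider $p=2$. If $d+1>D$, then (4) follows from (1). Otherwise,
$$\frac{d+1}{2rN}\le\frac{d+1}D+\frac\eta2.$$
We apply Proposition 3.6 to the restriction of $\Phi$ to the upper left corner. This proves (4), since $\|\Phi(\mathbb 1\oplus0)\|_2\le\|\Phi(\mathbb 1)\|_2$ by (1). The bound for sketches follows by inserting $\|\Phi(Y_i)\|_2^2\ge(1-\epsilon)(1-\eta)D$ and $\|\Phi(\mathbb 1)\|_2^2\le(1+\epsilon)D$.

For general $p$, normalize $P=\Phi(\mathbb 1)$ so that $\|P\|_p=1$, and restrict to its support. Write $\Phi(Y_i)=P^{1/2}V_iP^{1/2}$ with $\|V_i\|_\infty\le1$. Put $a_i=\|P^{p/4}V_iP^{p/4}\|_2$. The case $p=2$, applied to the map $P^{p/4-1/2}\Phi(\cdot)P^{p/4-1/2}$, gives
$$\frac1m\sum_ia_i^2\le\frac{d+1}D+\eta .$$
For $p<2$, Hölder's inequality gives $\|\Phi(Y_i)\|_p\le a_i$, because $P^{1/2-p/4}$ has Schatten $\frac{4p}{2-p}$-norm one.

For $p>2$, consider the function $z\mapsto P^{zp/4}V_iP^{zp/4}$. Its operator norm is at most $1$ on $\mathrm{Re}\,z=0$, and its 2-norm is $a_i$ on $\mathrm{Re}\,z=1$. The three lines theorem for Schatten norms, at $z=2/p$, gives $\|\Phi(Y_i)\|_p\le a_i^{2/p}$. In both cases, (4) follows. $\square$

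The term $d/D$ in (4) is optimal for $p=2$. Indeed, let $\Phi$ select a uniformly random principal submatrix of size $d$. Then $\|\Phi(\mathbb 1)\|_2^2=d$, and each entry survives with probability at least $\frac{d(d-1)}{D(D-1)}$. Hence
$$\mathbb E\|\Phi(Y_i)\|_2^2\ge(1-\eta)\,\frac{d-1}{D-1}\,\|\Phi(\mathbb 1)\|_2^2 .$$

## 4 Sketching two and three matrices

We now determine the smallest number of matrices for which sketching fails.

**Proposition 4.1.** *For every $\epsilon>0$, any two matrices in $\mathcal M_D^{\rm sym}$ have an $\epsilon$-sketch with values in the diagonal $2\times2$ matrices.*

*Proof.* We may assume $D\ge2$. Let $L$ be a two-dimensional subspace containing both matrices, and let $K$ be the cone of its positive semidefinite elements. Any two elements of $K$ have nonnegative scalar product, so $K$ lies in a quadrant. Hence $L$ has an orthonormal basis $G_1,G_2$ contained in the dual cone of $K$.

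By the bipolar theorem, this dual cone is the closure of the orthogonal projection of the positive semidefinite cone onto $L$. Choose $X_1,X_2\ge0$ whose projections are close to $G_1,G_2$. The map $Y\mapsto\mathrm{diag}(\mathrm{Tr}(X_1Y),\mathrm{Tr}(X_2Y))$ is positive, and on $L$ it is as close to an isometry as we wish. $\square$

For three matrices, we use the fact that the matrices preserved by a positive map tend to form a Jordan algebra. Exact statements of this kind are classical [ES79]. We obtain a robust version from a Dirichlet form in the spirit of [AH77]. Define the *defect* of $X$ with respect to a form $\omega$ by
$$\delta(X)=\tfrac12\omega(X^2,\mathbb 1)+\tfrac12\omega(\mathbb 1,X^2)-\omega(X,X).$$

**Lemma 4.2.** *The defect is nonnegative, and $\sqrt\delta$ is a seminorm. Moreover,*
$$\delta(X)\le2\|X\|_\infty^2\,\omega(\mathbb 1,\mathbb 1),\qquad\delta(X^2)\le4\|X\|_\infty^2\,\delta(X).$$

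*Proof.* For a spectral decomposition $X=\sum_a\lambda_aP_a$, we have
$$\delta(X)=\tfrac12\sum_{a,b}(\lambda_a-\lambda_b)^2\,\omega(P_a,P_b),\qquad\omega(P_a,P_b)\ge0 .$$
Thus $\delta$ is a nonnegative quadratic form, and its square root is a seminorm. Both inequalities follow term by term. $\square$

We fix the following parameters for this section and the next. Given $0<\gamma<1$, choose $n\ge4$ with $\eta_n\le\gamma/4$, and put $k=2^{16n}$. Given $D$, let $Q$ be the largest power of two with $N\le D/(4k+4)$. Let $r$ be the largest even integer with $D':=2rN\le D$. Then
$$2k+2\le r\le8k+8,\qquad D'\ge D-4N\ge(1-\gamma/4)D .$$
Choose $D_0$ such that $4/Q+1/D'\le\gamma/4$ whenever $D\ge D_0$. We view matrices of size $D'$ as $2r\times2r$ arrays of $N\times N$ blocks, and we pad them with zeros when size $D$ is needed. Implied constants may depend on $\gamma$.

We will argue by contradiction along sequences, and we suppress the sequence index. A *bad sequence* consists of dimensions $D\ge D_0$, all with the same $r$, and of forms $\omega$ on $\mathcal M_{D'}^{\rm sym}$ with width $d<(1-\gamma)D$ and $\omega(\mathbb 1,\mathbb 1)>0$. Given a bad sequence, let $\mathcal J$ be the set of sequences of symmetric matrices $X$ with
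$$\sup\|X\|_\infty<\infty\qquad\text{and}\qquad\delta(X)/\omega(\mathbb 1,\mathbb 1)\to0 .$$
By Lemma 4.2, $\mathcal J$ is a vector space containing $\mathbb 1$. It is closed under squares, and under operator norm limits that are uniform along the sequence. By polarization, it is closed under $X\circ Y=\frac12(XY+YX)$. It is therefore also closed under
$$XYX=2X\circ(X\circ Y)-X^2\circ Y .$$

We single out two kinds of sequences of symmetric matrices. In both definitions, the scalars and block positions are constant along the sequence.

- A matrix is *separating* if it equals $\mathrm{diag}(\theta_1,\dots,\theta_{2r})\otimes\mathbb 1_N$ with distinct $\theta_a$.
- A matrix is *linking* if two conditions hold. First, its off-diagonal blocks that are nonzero multiples of $\mathbb 1_N$ include the edges of a connected graph on $\{1,\dots,2r\}$. Second, a nonzero multiple of each $U_i$ occurs as an off-diagonal block.

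**Lemma 4.3.** *For a bad sequence, $\mathcal J$ cannot contain both a separating and a linking matrix.*

*Proof.* Suppose that it does. The block projections $E_a$ are fixed polynomials in the separating matrix, so they belong to $\mathcal J$.

For $a\ne b$, let $[a,b,U]$ have block $U$ in position $(a,b)$, block $U^T$ in position $(b,a)$, and zeros elsewhere. If $L$ is the linking matrix, then
$$[a,b,L_{ab}]=(E_a+E_b)L(E_a+E_b)-E_aLE_a-E_bLE_b\in\mathcal J .$$
Hence $\mathcal J$ contains the block transposition $[a,b,\mathbb 1_N]+\mathbb 1-E_a-E_b$ for every edge of a connected graph. These transpositions generate all permutations of the blocks, and conjugation by each of them preserves $\mathcal J$. It follows that $[a,b,U_i]\in\mathcal J$ for all $a\ne b$ and all $i$. Therefore
$$Y=\widehat{W\otimes U_i}=\sum_{a,b=1}^rW_{ab}\,[a,r+b,U_i]\in\mathcal J$$
for all $W\in\mathcal W_r$ and all $i$.

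Since $Y^2=\mathbb 1$, this says that $\omega(Y,Y)/\omega(\mathbb 1,\mathbb 1)\to1$. Proposition 3.6 now gives $1-o(1)\le d/D'+\gamma/4$. Thus $d\ge(1-\gamma/2-o(1))D$, a contradiction. $\square$

Next we construct a linking matrix whose square is the identity, using a product familiar from the theory of Hadamard matrices [Diţ04]. Index $r$ blocks by pairs $(a,i)$ with $a\in\{0,1\}$ and $0\le i<r/2$. Put $V_{1,i}=U_i$ for $1\le i\le k$, and $V_{a,i}=\mathbb 1_N$ for all other pairs. Fix orthogonal matrices $H$ and $H'$ of sizes $2$ and $r/2$ without zero entries. The matrix
$$O=(H\otimes\mathbb 1_{r/2}\otimes\mathbb 1_N)\,\mathrm{diag}(V_{a,i})\,(\mathbb 1_2\otimes H'\otimes\mathbb 1_N)$$
is orthogonal, and its blocks are
$$O_{(a,i),(b,j)}=H_{ab}H'_{ij}V_{b,i}.$$
All blocks in the rows with $i=0$ and in the columns with $b=0$ are nonzero multiples of the identity. Hence $S=\widehat O$ is linking, and $S^2=\mathbb 1$.

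Let $\Theta$ be the separating matrix with $\theta_a=a/(2r)$. Put $C=\cosh\Theta$ and $F=\sinh\Theta$. Every form satisfies
$$\omega(C,C)-\omega(F,F)=\sum_{a,b}\cosh(\theta_a-\theta_b)\,\omega(E_a,E_b)\ge\omega(\mathbb 1,\mathbb 1)+\delta(\Theta).$$
Since $\delta(S)=\omega(\mathbb 1,\mathbb 1)-\omega(S,S)$, we obtain
$$\delta(\Theta)+\delta(S)\le\omega(C,C)-\omega(F,F)-\omega(S,S). \tag{5}$$
The right side involves only three matrices. It vanishes for the Hilbert–Schmidt product, because $C^2=F^2+S^2$.

**Theorem 4.4.** *For every $0<\gamma<1$ there are $\epsilon>0$ and $D_0$ with the following property. For each $D\ge D_0$, there are three positive semidefinite $D\times D$ matrices such that every $\epsilon$-sketch of them of width $d$ satisfies*
$$d\ge(1-\gamma)D .$$

*Proof.* Take $C+F=e^\Theta$, $C-F=e^{-\Theta}$ and $C+S$. These are positive semidefinite and have operator norm at most $3$.

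Suppose that no $\epsilon$ works. Then there is a sequence of $\epsilon$-sketches $\Phi$ with $\epsilon\to0$ and $d<(1-\gamma)D$. Pass to a subsequence on which $r$ is constant, and let $\omega(X,Y)=\mathrm{Tr}(\Phi(X)\Phi(Y))$. Each $X\in\{C,F,S\}$ is a fixed linear combination of our three matrices, so
$$\omega(X,X)=\mathrm{Tr}(X^2)+O(\epsilon D).$$
In particular, $\omega(\mathbb 1,\mathbb 1)\ge\omega(S,S)=(1-o(1))D'$. After discarding finitely many terms, we have a bad sequence. By (5), $\delta(\Theta)+\delta(S)=O(\epsilon D)$. Hence $\Theta,S\in\mathcal J$, which contradicts Lemma 4.3. $\square$

## 5 Compressing semidefinite programs and pairs of states

Consider the SDPs
$$\begin{aligned}\text{maximize}\quad&\mathrm{Tr}(AX)\\ \text{subject to}\quad&\mathrm{Tr}(BX)\le\beta,\\&\mathrm{Tr}(X)=1,\quad X\ge0,\end{aligned}$$
where $\beta$ is a parameter. A reduction to a smaller problem should transfer points in both directions and nearly preserve the objective and the constraint. We call positive semidefinite matrices of trace one *states*.

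**Definition 5.1 (Linear reduction).** A *linear reduction* of $(A,B)$ with error $\epsilon$ and width $d$ consists of matrices $A',B'$ in a space of block diagonal matrices with blocks of size at most $d$, and of trace preserving positive maps $\mathcal E$ into this space and $\mathcal R$ back to $\mathcal M_D^{\rm sym}$. We require
$$|\mathrm{Tr}(A'\mathcal E(X))-\mathrm{Tr}(AX)|\le\epsilon,\qquad|\mathrm{Tr}(A\,\mathcal R(X'))-\mathrm{Tr}(A'X')|\le\epsilon$$
for all states $X,X'$, and likewise for $B,B'$.

If $A$ and $B$ are commuting contractions, rounding their joint eigenvalues gives a linear reduction to a linear program with $O(\epsilon^{-2})$ variables. Without commutativity, essentially no reduction may be possible.

**Theorem 5.2.** *For every $0<\gamma<1$ there are $\epsilon>0$ and $D_0$ with the following property. For each $D\ge D_0$, there are $A,B\in\mathcal M_D^{\rm sym}$ of operator norm at most one such that every linear reduction of $(A,B)$ with error $\epsilon$ and width $d$ satisfies $d\ge(1-\gamma)D$.*

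*Proof.* Take $A=C^{-1/2}FC^{-1/2}$ and $B=C^{-1/2}SC^{-1/2}$. Given a reduction, the map $\Lambda=\mathcal E^*\mathcal R^*$ is unital and positive. It moves each of $A$ and $B$ by at most $2\epsilon$ in operator norm. On $\mathcal M_{D'}^{\rm sym}$, define
$$\omega(X,Y)=\mathrm{Tr}\big(\mathcal E(C^{1/2}XC^{1/2})\,\mathcal R^*(C^{-1/2}YC^{-1/2})\big).$$
This is a form of width $d$. We have
$$\omega(C,C)=\mathrm{Tr}\big(C^2\Lambda(\mathbb 1_{D'}\oplus0)\big)\le\mathrm{Tr}(C^2).$$
Moreover, $\omega(F,F)=\mathrm{Tr}(F^2)+O(\epsilon D)$ and $\omega(S,S)=D'+O(\epsilon D)$. By (5), $\delta(\Theta)+\delta(S)=O(\epsilon D)$. A sequence of counterexamples with $\epsilon\to0$ therefore contradicts Lemma 4.3, as in the proof of Theorem 4.4. $\square$

The linearity of $\mathcal E$ matters here. Without it, one could replace the joint numerical range of $A$ and $B$ by a finite net.

We turn to the discrimination of two states $\rho_+$ and $\rho_-$ with prior probabilities $\lambda$ and $1-\lambda$. The optimal success probability is the value of an SDP. It equals $\frac12(1+\|\Delta_\lambda\|_1)$, where
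$$\Delta_\lambda=\lambda\rho_+-(1-\lambda)\rho_- .$$
The mutual information between the system and a uniformly random label is
$$\chi(\rho_+,\rho_-)=\tfrac12\sum_\pm\mathrm D(\rho_\pm\|\bar\rho).$$
Here $\bar\rho=\frac12(\rho_++\rho_-)$, and $\mathrm D$ is the relative entropy in nats.

**Theorem 5.3.** *For every $0<\gamma<1$ there are $\epsilon>0$ and $D_0$ with the following property. For each $D\ge D_0$, there are states $\rho_\pm\in\mathcal M_D^{\rm sym}$ such that every trace preserving positive map $\Phi$ of width $d<(1-\gamma)D$ satisfies*
$$\max_{0\le\lambda\le1}\big(\|\Delta_\lambda\|_1-\|\Phi(\Delta_\lambda)\|_1\big)\ge\epsilon \tag{6}$$
*and*
$$\chi(\rho_+,\rho_-)-\chi(\Phi(\rho_+),\Phi(\rho_-))\ge\epsilon^2/16 .$$

The exact preservation of all these trace norms is related to sufficiency in [Jen24], and to the Jordan algebra generated by the optimal tests in [vLW26]. We choose the states so that the optimal tests generate a separating and a linking matrix.

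*Proof.* Let $T$ be the symmetric $r\times r$ block matrix with $T_{1a}=T_{a1}=\mathbb 1_N$ for all $a$, with $T_{2,i+2}=T_{i+2,2}^T=U_i$ for $1\le i\le k$, and with all other blocks zero. Put $K=\mathrm{diag}(1,\dots,r)\otimes\mathbb 1_N$ and $c=2r+2$. Define
$$Z=\begin{pmatrix}\mathbb 1&0\\0&-\mathbb 1\end{pmatrix},\qquad M=c\mathbb 1+\begin{pmatrix}T&K\\K&0\end{pmatrix},\qquad\rho_\pm=\frac{M\pm Z}{\mathrm{Tr}M}.$$
Since $\|T\|_\infty,\|K\|_\infty\le r$, we have $2\cdot\mathbb 1\le M\le2c\,\mathbb 1$. Thus $\rho_\pm$ are states, and
$$\Delta_\lambda=\frac{Z+(2\lambda-1)M}{\mathrm{Tr}M}.$$

Suppose that (6) fails along a sequence with $\epsilon\to0$ and constant $r$. Restrict $\Phi$ to $\mathcal M_{D'}^{\rm sym}$, put $P=\Phi(\mathbb 1)$, and define
$$\omega(X,Y)=\mathrm{Tr}\big(P^{-1/2}\Phi(X)P^{-1/2}\Phi(Y)\big).$$
This is a form of width $d$ with $\omega(\mathbb 1,\mathbb 1)=D'$, so we have a bad sequence. Hölder's inequality gives
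$$\|\Phi(X)\|_1^2\le D'\,\omega(X,X). \tag{7}$$

Fix a real $t$ with $|t|\le1/(4c)$. Let $X=Z+tM$ and $S(t)=\mathrm{sign}(X)$. Note that $|X|\ge\frac12\mathbb 1$. The contraction $V=\Phi^*(\mathrm{sign}\,\Phi(X))$ satisfies
$$\mathrm{Tr}(XV)=\|\Phi(X)\|_1\ge\|X\|_1-O(\epsilon D).$$
Hence
$$\tfrac12\|S(t)-V\|_2^2\le\mathrm{Tr}\big(|X|(S(t)-V)^2\big)\le2\|X\|_1-2\,\mathrm{Tr}(XV)=O(\epsilon D).$$
It follows that $\|\Phi(S(t))\|_1\ge\mathrm{Tr}(S(t)V)\ge(1-O(\sqrt\epsilon))D'$. By (7), $S(t)\in\mathcal J$.

For complex $|t|\le1/(4c)$, the resolvent of $Z+tM$ has norm at most $2$ on the circle $|z-1|=1$. The Riesz formula therefore extends $S(t)$ to a uniformly bounded analytic function. Cauchy's estimates give
$$S(t)=Z+tS_1+t^2S_2+O(t^3),$$
uniformly along the sequence. Since $\mathcal J$ is closed under uniform limits, it contains $Z$, $S_1$ and $S_2$.

We compute these coefficients. The identity $S(t)^2=\mathbb 1$ shows that $S_1$ anticommutes with $Z$. The identity $[S(t),Z+tM]=0$ gives
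$$[Z,S_1]=[Z,M],\qquad[Z,S_2]=[S_1,M].$$
Hence $S_1=\widehat K$, and the upper right corner of $S_2$ is $-\frac12TK$. In particular, $S_2$ is linking. The matrix $S_1^2+Z$ is separating, since the numbers $a^2\pm1$ with $1\le a\le r$ are distinct. This contradicts Lemma 4.3 and proves (6).

For the last assertion, we use Frenkel's formula [Fre23] in the form given in [HT24]. For states $\rho$ and $\sigma$, it reads
$$\mathrm D(\rho\|\sigma)=\int_1^\infty\Big(\frac1s\,\mathrm{Tr}(\rho-s\sigma)_++\frac1{s^2}\,\mathrm{Tr}(\sigma-s\rho)_+\Big)\,ds .$$
Neither term of the integrand increases under $\Phi$. Let $g(\lambda)\ge0$ be the difference in (6). We apply the formula to $(\rho_\pm,\bar\rho)$ and keep only the loss in the first term for $1\le s\le2$. Since $\rho_+-s\bar\rho=\Delta_{1-s/2}$ and $\rho_--s\bar\rho=-\Delta_{s/2}$, the loss in $\chi$ is at least
$$\frac18\int_1^2\big(g(1-s/2)+g(s/2)\big)\,ds=\frac14\int_0^1g(\lambda)\,d\lambda .$$
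The function $g$ is 4-Lipschitz, vanishes at $0$ and $1$, and has maximum at least $\epsilon$. Its integral is therefore at least $\epsilon^2/4$. $\square$

## 6 Cases in which compression is possible

The matrices $U_i$ of Section 3 cannot be replaced by random ones. The proof of this uses the truncation from Haagerup's proof of the metric approximation property for free groups [Haa79].

**Theorem 6.1.** *For all $k$ and $\epsilon>0$ there is a $d$ with the following property. Let $U_1,\dots,U_k$ be independent Haar random orthogonal $N\times N$ matrices. With probability tending to one as $N\to\infty$, the matrices $\mathbb 1,\widehat U_1,\dots,\widehat U_k$ have an $\epsilon$-sketch with values in $\mathcal M_d^{\rm sym}$.*

*Proof.* Let $\Sigma$ be the free product of $k$ groups of order two, with generators $s_i$, word length $|\cdot|$ and regular representation $\lambda$. Define $\pi_N(s_i)=\widehat U_i$, and write $\mathrm{tr}$ for the normalized trace. We use three known facts.

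1. For $0<\varrho<1$, the function $\varrho^{|w|}$ is positive definite, because the Cayley graph is a tree [Haa79].
2. There is a polynomial $b$ such that $\|\lambda(h)\|\le b(j)\|h\|_{\ell_2}$ whenever $h$ is supported on words of length $j$ [Haa79, Jol90].
3. Almost surely, $\mathrm{tr}\,\pi_N(w)\to0$ for $w\ne e$, and $\|\pi_N(h)\|_\infty\to\|\lambda(h)\|$ for all finitely supported $h$.

The third fact follows from the strong convergence of the $U_i$ to free Haar unitaries $u_i$ [CM14], which also holds with matrix coefficients [Mal12]. Indeed, every nonempty reduced word in the matrices $\left(\begin{smallmatrix}0&u_i\\u_i^*&0\end{smallmatrix}\right)$ has trace zero, so these matrices generate $C_r^*(\Sigma)$.

Fix $0<\theta<\min\{1,\epsilon/3\}$ and put $\varrho=1-\theta$. Let $\varphi,\psi$ be states of $C_r^*(\Sigma)$ that are real on $\Sigma$. Fact 2 gives
$$\sum_{|w|=j}\varphi(w)^2\le b(j)^2,$$
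and likewise for $\psi$. Thus $\sum_w\varrho^{|w|}\varphi(w)\lambda(w)$ converges in norm when summed by length. Its coefficient function is positive definite, so it is a positive operator. Applying $\psi$ gives $\sum_w\varrho^{|w|}\varphi(w)\psi(w)\ge0$.

The tails of this sum are small uniformly in $\varphi$ and $\psi$. Hence there is an $L\ge1$ such that
$$\mathcal K(\varphi,\psi):=\theta+\sum_{|w|\le L}\varrho^{|w|}\varphi(w)\psi(w)\ge\theta/2$$
for all such states. Their restrictions to the words of length at most $L$ form a compact set. Choose a neighbourhood $\mathcal N$ of this set such that $\mathcal K\ge0$ on $\mathcal N\times\mathcal N$.

Consider the functions $w\mapsto x^T\pi_N(w)x$, where $x$ is a unit vector. By Fact 3, every pointwise limit of such functions as $N\to\infty$ is a state of $C_r^*(\Sigma)$. Almost surely, their restrictions therefore all lie in $\mathcal N$ for large $N$. Fix one realization $\pi'$ with this property and with $|\mathrm{tr}\,\pi'(s_is_j)|\le\theta$ for $i\ne j$. Let $d$ be its dimension, and define
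$$\Phi_N(X)=\theta\,\mathrm{tr}(X)\,\mathbb 1+\sum_{|w|\le L}\varrho^{|w|}\,\mathrm{tr}(X\pi_N(w))\,\pi'(w).$$
Replacing $w$ by $w^{-1}$ shows that $\Phi_N(X)$ is symmetric. For unit vectors $x$ and $y$, the number $2N\,y^T\Phi_N(xx^T)y$ is a value of $\mathcal K$. So $\Phi_N$ is positive for large $N$.

Fact 3 also gives $\Phi_N(\mathbb 1)\to(1+\theta)\mathbb 1$ and $\Phi_N(\widehat U_i)\to(1-\theta)\pi'(s_i)$. The normalized Gram matrix of these limits is entrywise within $3\theta$ of the identity, and the normalized Gram matrix of the inputs tends to the identity. Thus $\sqrt{2N/d}\;\Phi_N$ is an $\epsilon$-sketch for all large $N$. $\square$

Compression also becomes possible if the Schatten 2-norms on the right side of Definition 2.2 are replaced by Schatten $p$-norms with $1\le p<2$. Let $\Pi$ project onto the span of $j$ eigenvectors of each $Y_i$, chosen with eigenvalues of largest modulus. Then
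$$\|Y_i-\Pi Y_i\Pi\|_2\le j^{1/2-1/p}\|Y_i\|_p .$$
The error in a scalar product is the scalar product of two such remainders. Hence dimension $m\lceil\epsilon^{-p/(2-p)}\rceil$ suffices for any $m$ matrices. Theorem 4.4 thus holds at the smallest possible Schatten exponent, as well as for the smallest possible number of matrices.

We have not tried to optimize the exponent $50$ in Theorem 3.7. The tolerances in Theorems 4.4, 5.2 and 5.3 are independent of $D$, but those produced by our proofs are very small, and their best values remain open.
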